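# Approximate counterfactuals from graphical causal models with near-minimax error

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical causal model does not determine counterfactual probabilities. Geiger, Carata and Schölkopf showed that it does determine an approximation whose average Kullback–Leibler error is at most $H(E|Z)$, the entropy of the evidence given the root variables. This leaves two questions: (1) how small can the error be made, and (2) which approximation achieves that?

We answer both up to universal constants, for variables with finite domains. A concave program with the same inputs yields a new approximation and an error bound $\Psi^*\le H(E|Z)$. For every choice of these inputs, no approximation based on them can guarantee an error below $\max\{\Psi^*-2.3,\ \Psi^*/10^4\}$ nats. If the roots are observed, the constants become one bit and a factor of 4. The earlier approximation can miss the optimum by an unbounded amount and by an unbounded factor. For queries about a single mechanism, our construction is near-optimal even among methods that use the complete model. For arbitrary queries, computing an error bound of that quality is NP-hard.

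## 1 Introduction

Debugging a system often means asking whether an observed failure would have occurred under a different setting. Such counterfactuals are defined through a functional causal model [13]. Experiments, however, usually reveal only a graphical causal model, and the functional models compatible with it can disagree about the answer.

Motivated by cloud computing, Geiger, Carata and Schölkopf [8] proposed to report one distribution, together with an error bound valid for all compatible functional models. We recall their result in Section 3.1. Their bound can be attained by their approximation, but this does not tell us whether another approximation would do better. That is a minimax problem, and it is the subject of this paper.

### 1.1 Contributions

- Proposition 1 strengthens the guarantee of [8, Proposition 1] for every causal diagram and every query. It comes with a lower bound that matches on every instance, both up to an additive constant and up to a constant factor. The constants depend neither on the diagram nor on the domain sizes, and the roots may be hidden.
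- That lower bound concerns methods with the same inputs as in [8]. Proposition 2 removes this restriction for queries about a single mechanism, such as the debugging query of [8, Example 6].
- Proposition 3 shows that, unless P = NP, no efficiently computable error bound can remove the restriction for all queries.

### 1.2 Structure

- Section 2 fixes notation for causal models and couplings.
- Section 3 presents the approximation and the main result.
- Section 4 treats methods that use the complete model.
- Section 5 covers related work, and Section 6 concludes.
- The proofs are in the appendix.

## 2 Background

### 2.1 Causal models

We use the terminology of [8]. A *graphical causal model (GCM)* $M$ is a directed acyclic graph with a conditional distribution $p(n|pa_N)$ for each node $N$ and each value of its parents $PA_N$. All nodes have finite domains.

A *functional causal model (FCM)* $M_0$ has equations $N=f_N(PA_N,U_N)$ with independent background variables $U_N$. It *induces* $M$ if $f_N(pa_N,U_N)$ has law $p(\cdot|pa_N)$ for all $N$ and $pa_N$. For sets of variables $X,Y$, we write $Y_x$ for the value of $Y$ when the equations for $X$ are replaced by $X=x$ and the background variables are kept.

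Logarithms are natural. The symbols $H$, $I$ and $D$ denote entropy, mutual information and Kullback–Leibler divergence. For a bounded random variable $\xi\ge0$, put
$$\operatorname{Ent}\xi:=\mathbb E\Big[\xi\log\frac{\xi}{\mathbb E\xi}\Big]\ge 0,$$
with $\operatorname{Ent}0=0$. Functions on $[0,1]$ are regarded as random variables under the uniform distribution.

### 2.2 Couplings

Let $p,q$ be nonnegative vectors on finite sets $\mathcal A,\mathcal B$, both of total mass $m$. The polytope $\Pi(p,q)$ of *couplings* consists of the nonnegative matrices with row sums $p$ and column sums $q$. We call a pair $c=(a,b)$ a *cell* and also view it as an edge of a bipartite graph. Two classical facts will be used.

- The support of a vertex of $\Pi(p,q)$ is a forest.
- *Fréchet bounds:* over $\Pi(p,q)$, the mass of a rectangle $A_1\times B_1$ takes exactly the values from $(p(A_1)+q(B_1)-m)^+$ to $\min\{p(A_1),q(B_1)\}$.

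## 3 A near-optimal approximation in causal modeling

### 3.1 Structural counterfactuals and the known approximation

Fix a GCM $M$ and a *query*, that is, sets of variables $E,X,Y$ and a value $x$. The *structural counterfactual* $p(Y_x=y|e)$ is the conditional law of $Y_x$ given the evidence $E=e$ in an FCM. The *error* of an approximation $\kappa(y|e)$ is
$$D\big(p(Y_x|E)\,\|\,\kappa\big):=\sum_e p(e)\,D\big(p(Y_x|e)\,\|\,\kappa(\cdot|e)\big).$$
The best guarantee available from $M$ is
$$\operatorname{Risk}(M):=\inf_\kappa\ \sup_{M_0\text{ inducing }M}D\big(p(Y_x|E)\,\|\,\kappa\big).$$

Let $Z$ be the set of roots of $M$, and let $W:=Z\setminus X$. By the *tables* of the query we mean
$$p(z),\qquad p_z(e):=p(e|z),\qquad q_z(y):=p(y|\mathrm{do}(x),w),$$
for all $z$ with $p(z)>0$. Geiger et al. [8, Proposition 1] define $\tilde p(y|e):=\sum_z q_z(y)p(z|e)$ and prove
$$D\big(p(Y_x|E)\,\|\,\tilde p\big)\le H(E|Z).\tag{1}$$
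Both $\tilde p$ and the bound depend only on the tables.

**Example 1** ($\tilde p$ can be far from optimal). Take the diagram $X\to Y$ with $X=0$ almost surely, $E=Y$ and $x=1$. Let $Y$ have the same law $\nu$ under both values of $X$. In the FCM $Y:=U_Y$, the error of $\tilde p$ is $H(\nu)$, so (1) is an equality. Consider two choices of $\nu$.

1. A rare failure, $\nu=\mathrm{Bernoulli}(\varepsilon)$ with $\varepsilon\le\frac12$. Here $H(\nu)\ge\varepsilon\log(1/\varepsilon)$.
2. A law with $n$ levels, where level $i$ consists of $4^i$ values of mass $4^{-i}/n$ each.

Example 2 shows that one can guarantee errors of at most $(1+\log 2)\varepsilon$ and $H(\nu)-\log(n/3)$, respectively.

### 3.2 The new approximation

Given $Z=z$, the law of $(E,Y_x)$ is an unknown coupling $\pi_z\in\Pi(p_z,q_z)$. A *family* $\pi=(\pi_z)_z$ of such couplings gives the joint law
$$P_\pi(e,y):=\sum_z p(z)\,\pi_z(e,y).$$
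The approximation $\tilde p$ uses the product couplings. We choose the family differently.

For a cell $c=(e,y)$, the Fréchet bounds are
$$L_z(c):=(p_z(e)+q_z(y)-1)^+,\qquad K_z(c):=\min\{p_z(e),q_z(y)\}.$$
Put $\Delta_z:=K_z-L_z$ and $r_z:=(\pi_z-L_z)/\Delta_z\in[0,1]$, where $0/0:=0$. Define
$$\xi_c(u):=\sum_z p(z)\big[L_z(c)+\Delta_z(c)\mathbf 1\{u\le r_z(c)\}\big],\qquad \Psi(\pi):=\sum_c\operatorname{Ent}\xi_c.\tag{2}$$
The function $\xi_c$ on $[0,1]$ has mean $P_\pi(c)$. It describes how the probability of $c$ would fluctuate if each $\pi_z(c)$ jumped between its two Fréchet bounds, in step for all $z$.

The function $\Psi$ turns out to be concave. Let $\hat\pi$ be a maximizer, and set
$$\hat p(y|e):=P_{\hat\pi}(e,y)/p(e),\qquad \Psi^*:=\Psi(\hat\pi).$$
To compare with (1), define for distributions $p,q$
$$\begin{aligned}\Phi(p,q)&:=\max_{Q\in\Pi(p,q)}\sum_{a,b}Q(a,b)\log\frac{\min\{p(a),q(b)\}}{Q(a,b)}\\&\phantom{:}=\max_{A\sim p,\,B\sim q}\Big\{\mathbb E\min\Big(\log\frac1{p(A)},\log\frac1{q(B)}\Big)-I(A;B)\Big\}.\end{aligned}\tag{3}$$
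The two forms agree because $\min(p,q)=pq/\max(p,q)$.

**Proposition 1.** *For every GCM $M$ and every query, the following hold.*

*(a) In every FCM that induces $M$,*
$$D\big(p(Y_x|E)\,\|\,\hat p\big)\le\Psi^*.$$

*(b) We have*
$$\Psi^*\le\sum_z p(z)\,\Phi(p_z,q_z)\le\sum_z p(z)\min\{H(p_z),H(q_z)\}\le H(E|Z).$$
*If $0<p_z(e)<q_z(y)$ for some $z,e,y$, then $\Psi^*<H(E|Z)$. Moreover, $\Psi^*\le\varepsilon(1+\log|\mathcal Y|)$, where $\mathcal Y$ is the domain of $Y$ and $\varepsilon:=\sum_z p(z)(1-\max_e p_z(e))$.*

*(c) There is a GCM $M'$, with a query that has the same tables, such that*
$$\operatorname{Risk}(M')\ge\max\{\Psi^*-2.3,\ \Psi^*/10^4\}.$$
*If $E$ determines $Z$, then $\operatorname{Risk}(M')\ge\max\{\Psi^*-\log2,\ \Psi^*/4\}$.*

By (c), no method that reads only the tables can improve on (a) by more than these constants, whatever the tables are. The additive statement is the informative one for noisy systems, and the multiplicative one for nearly deterministic systems.

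Section A.1 proves a more general statement, Proposition 4. The difficulty lies in (c), because the jumps imagined in (2) violate the row and column sums. We construct actual couplings that imitate them for all $z$ at once.

**Example 2.** For the rare failure in Example 1, part (b) gives $\Psi^*\le(1+\log2)\varepsilon$. The worst-case error of $\tilde p$ is larger by a factor of order at least $\log(1/\varepsilon)$.

For the second law, let $J,J'$ be the levels of $A,B$ in (3). The expected minimum there equals $H(\nu)-\mathbb E|J-J'|\log2$. Also $I(A;B)\ge I(J;J')\ge\log n-H(J-J')$. Comparison with the law $2^{-|k|}/3$ on the integers gives $H(J-J')\le\log3+\mathbb E|J-J'|\log2$. Hence $\Psi^*\le H(\nu)-\log(n/3)$.

**Example 3** (Hidden roots). Let $E$ and $Y$ be binary. With probability $\varepsilon$, let $Z$ take a value for which $p_z$ and $q_z$ are uniform. Otherwise let $Z$ be a uniformly random cell $(e,y)$, with $p_z,q_z$ the point masses at $e,y$.

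All three upper bounds in the chain in (b) equal $\varepsilon\log2$. But each $\xi_c$ has the form $\frac{1-\varepsilon}4+\frac\varepsilon2\mathbf 1\{u\le r\}$, and $\operatorname{Ent}\xi\le\operatorname{Var}\xi/\mathbb E\xi$. So $\Psi^*\le\varepsilon^2/(1-\varepsilon)$. Treating each $z$ separately thus gives the wrong order, which is why (2) sums over $z$ inside $\operatorname{Ent}$.

**Remark 1** (Computation). Each $\xi_c$ is a step function, so $\Psi(\pi)$ is evaluated by sorting the numbers $r_z(c)$. The ellipsoid method [9] therefore maximizes $\Psi$ to accuracy $\gamma$ in time polynomial in $\log(1/\gamma)$ and the size of the (rational) tables. Section A.1.2 shows that an approximate maximizer suffices after slight smoothing.

## 4 Using the complete causal model

### 4.1 Problem statement

A GCM can contain more information than its tables, so $\operatorname{Risk}(M)$ can be smaller than $\operatorname{Risk}(M')$. We now ask when $\operatorname{Risk}(M)$ itself can be approximated efficiently.

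### 4.2 Queries about a single mechanism

Call a query *local* if

- $Y$ is a single variable and $\emptyset\ne X\subseteq PA_Y$;
- no variable in $\bar X:=PA_Y\setminus X$ is a descendant of $X$;
- $E=O\cup\{Y\}$ for some set $O$ of non-descendants of $Y$.

The rest of the diagram is arbitrary. Parents of $Y$ may be observed, hidden, or seen only through proxies in $O$.

We replace the values $z$ by *strata* $s$ of two kinds.

- For $x'\ne x$, the stratum $s=(x',\bar x)$ has $p_s=p(\cdot|x',\bar x)$, $q_s=p(\cdot|x,\bar x)$ and weights $\omega(o,s)=p(o,x',\bar x)$.
- The stratum $s=(x,\bar x,y)$ has $p_s=q_s$ equal to the point mass at $y$, and weights $\omega(o,s)=p(o,x,\bar x,y)$.

Apply (2) for each $o$, with weights $\omega(o,s)$ and one common family $(\pi_s)$, and add the results. This is written out in (4) below. Let $\Psi^*_{\rm loc}$ be the maximum and $\hat p_{\rm loc}$ the resulting approximation.

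**Proposition 2.** *For every GCM $M$ and every local query, the error of $\hat p_{\rm loc}$ is at most $\Psi^*_{\rm loc}$ in every FCM that induces $M$, and*
$$\max\{\Psi^*_{\rm loc}-2.3,\ \Psi^*_{\rm loc}/10^4\}\le\operatorname{Risk}(M)\le\Psi^*_{\rm loc}\le H(Y|PA_Y)\le H(E|Z).$$
*If $PA_Y\subseteq O$, the constants $2.3$ and $10^4$ can be replaced by $\log2$ and $4$. Furthermore, $\hat p_{\rm loc}$ is the exact counterfactual of some FCM that induces $M$.*

The proof is in Section A.2.

### 4.3 Arbitrary queries

For a bounded number of variables, the tables can be computed in polynomial time. Even then, Proposition 2 has no efficient analogue for all queries.

**Proposition 3.** *For every $\gamma\ge1$ there is an $n$ for which the following task is NP-hard. Given a GCM $M$ with at most $n$ variables and explicitly listed conditionals, and given a query, output a number $b$ with*
$$\operatorname{Risk}(M)\le b\le\gamma\operatorname{Risk}(M)+\gamma.$$

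The proof, in Section A.3, lets the factual and the counterfactual world act as the two provers of a game.

## 5 Related work

The closest work is [8], from which we take the problem, the error criterion and the inputs. We know of no later improvement of (1), and of no earlier lower bound that matches on every instance.

A large literature computes the range of one counterfactual probability at a time. It includes Balke and Pearl [1], Tian and Pearl [17], Zhang et al. [18] and the recent sharp multi-valued bounds of Shu and Li [16]. Such ranges do not by themselves give the minimax error of a whole distribution, since the cells constrain one another. Galhotra and Halpern [7] and Beckers [2] obtain unique counterfactuals from a GCM through independence assumptions or a different semantics. Our guarantee covers all FCMs.

When $Z$ is constant, the worst-case error of $\tilde p$ over all couplings is their largest mutual information. Finding it is the minimum-entropy coupling problem, studied by Kovačević et al. [10] and Compton et al. [4], among others. There the reference distribution is the product, whereas we optimize over it. Examples 1 and 2 separate the two problems.

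Several tools in our proofs are borrowed.

- Bounding a minimax divergence below by a mutual information is the easy half of the redundancy–capacity theorem of Gallager and Ryabko. Using the pointwise maximum $K$, as in (3), goes back to Shtarkov. See [6] for both.
- Concavity of $\Psi$ comes from the Lovász extension [12].
- The first step of Lemma 1 is the argument of Dyer, Frieze and McDiarmid [5] for linear programs with random costs, here with shifted costs.
- Sharing exponential variables across many distributions is the idea behind the functional representation of Li and El Gamal [11].
- Lemma 2 adapts the idea of contention resolution [3] to exact row and column sums.
- Proposition 3 rests on theorems of Petrank [14] and Raz [15].

## 6 Conclusions

One concave program determines, up to universal constants, how well counterfactuals can be approximated from the inputs used in [8], and it supplies an approximation of that quality. For local queries the same holds relative to the complete GCM.

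We have not optimized the constants, and we do not expect the factor $10^4$ to be close to the truth. Natural next steps are to find the sharp constants, to treat infinite domains, and to identify further queries for which $\operatorname{Risk}(M)$ can be approximated efficiently.

## A Appendix

### A.1 Generalized version and proof of Proposition 1

A *coupling problem* consists of a distribution $\omega(o,s)$ on a finite set, with marginal $\omega(s)$, and of distributions $p_s$ on $\mathcal A$ and $q_s$ on $\mathcal B$ for each stratum $s$. The pair $(o,a)$ is the evidence, and $b$ is the value to be predicted.

Write $c=(a,b)$ and $v=(o,c)$. For a family $\pi$ of couplings $\pi_s\in\Pi(p_s,q_s)$, define $L_s,K_s,\Delta_s,r_s$ as in Section 3.2, and put
$$\begin{gathered}P_\pi(v):=\sum_s\omega(o,s)\pi_s(c),\\ \xi_v(u):=\sum_s\omega(o,s)\big[L_s(c)+\Delta_s(c)\mathbf 1\{u\le r_s(c)\}\big],\qquad\Psi(\pi):=\sum_v\operatorname{Ent}\xi_v.\end{gathered}\tag{4}$$
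The function $\Psi$ is continuous on a compact set. Let $\Psi^*$ be its maximum, and let
$$\mathcal R:=\inf_G\sup_\pi D(P_\pi\|G),$$
where $G$ ranges over distributions of $v$. The law of $(o,a)$ does not depend on $\pi$. By the chain rule, $\mathcal R$ is therefore also the minimax error of conditional distributions $\kappa(b|o,a)$.

**Proposition 4** (Generalization of Proposition 1). *In every coupling problem:*

1. *$\Psi$ is concave, and every maximizer $\hat\pi$ satisfies $D(P_\pi\|P_{\hat\pi})\le\Psi^*$ for all $\pi$.*
2. *$\Psi^*\le\sum_s\omega(s)\Phi(p_s,q_s)$.*
3. *$\mathcal R\ge\Psi^*-(3\log3-1)\ge\Psi^*-2.3$.*
4. *$\mathcal R\ge\Psi^*/10^4$.*
5. *If for each $(o,a)$ at most one $s$ has $\omega(o,s)p_s(a)>0$, then $\mathcal R\ge\max\{\Psi^*-\log2,\ \Psi^*/4\}$.*

*Proof of Proposition 1 from Proposition 4.* Take $s=z$, $a=e$, $b=y$ and a constant $o$.

(a) In an FCM inducing $M$, the variable $Y_x$ is a function of $W$ and of the background variables of the non-roots. The latter are independent of $Z$. So $Y_x$ has law $q_z$ given $Z=z$, and $(E,Y_x)$ has law $P_\pi$ for some family $\pi$. The error of $\hat p$ is $D(P_\pi\|P_{\hat\pi})$, and part 1 applies.

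(b) The chain of inequalities follows from part 2 and the second form in (3). If $\Phi(p,q)=H(p)$, then a maximizer in that form has $I(A;B)=0$ and $q(B)\le p(A)$ almost surely. This forces $q(b)\le p(a)$ whenever $p(a)>0$, which proves the strictness claim.

By the log-sum inequality, row $a$ contributes at most
$$p(a)\log\frac{\sum_b\min\{p(a),q(b)\}}{p(a)}\le p(a)\log\min\Big\{\frac1{p(a)},|\mathcal B|\Big\}$$
to the first form in (3). Bound the heaviest row by $1-p(a)$ and every other row by $p(a)\log|\mathcal B|$. This gives $\Phi(p,q)\le(1-\max p)(1+\log|\mathcal B|)$, and hence the last claim.

(c) Let $M'$ have a root $Z$ with law $p(z)$, a root $X$ that is $0$ almost surely, and a child $N$ of both. Let $N$ have law $p_z$ if $X=0$ and $q_z$ if $X=1$. The query $E=Y=N$, $x=1$ has the given tables. Any family $\pi$ is realized by letting $U_N$ contain, for each $z$, a pair drawn from $\pi_z$. Thus $\operatorname{Risk}(M')=\mathcal R$, and parts 3–5 apply. ∎

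The only property of $Z$ used here is that $Y_x$ has law $q_z$ given $Z=z$. The sets allowed in [8, Proposition 3] also have it. There, $Z$ d-separates $Y$ from the ancestors of $Z$, and $X$ does not influence $W$. Expanding the equations for $Y_x$ backwards until they reach $Z\cup X$ then involves only background variables of non-ancestors of $Z$. So Proposition 1 holds for these sets too.

We now prove Proposition 4.

#### A.1.1 Three preliminary observations

*Random families.* Let a family $\pi(\Theta)$ depend on a random variable $\Theta$, and draw $V$ from $P_{\pi(\Theta)}$. For every $G$,
$$\mathbb E D(P_{\pi(\Theta)}\|G)=I(\Theta;V)+D(\mathbb EP_{\pi(\Theta)}\|G).$$
Therefore
$$\mathcal R\ge I(\Theta;V)=\sum_v\operatorname{Ent}P_{\pi(\Theta)}(v).\tag{5}$$

*Forests.* Let $p,q$ have total mass $m$, and let $m_0$ be the largest entry of either vector. Every forest $F$ of cells satisfies
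$$\sum_{(a,b)\in F}\min\{p(a),q(b)\}\le2m-m_0.\tag{6}$$
Indeed, root each tree, making a vertex of mass $m_0$ a root. Charge each edge to its endpoint farther from the root. No vertex is charged twice, and no root is charged.

*Removing the lower bounds.* Every coupling of $p_s,q_s$ dominates $L_s$. Subtract the row and column sums of $L_s$ from $p_s,q_s$, obtaining nonnegative vectors $p_s',q_s'$ of total mass $m_s\le1$. Then $\Pi(p_s,q_s)=L_s+\Pi(p_s',q_s')$. Over $\Pi(p_s',q_s')$, the entry at $c$ ranges over exactly $[0,\Delta_s(c)]$. The Fréchet bounds thus give
$$\min\{p_s'(a),q_s'(b)\}=\Delta_s(c),\qquad p_s'(a)+q_s'(b)\le m_s.\tag{7}$$

#### A.1.2 The upper bounds (parts 1 and 2)

Let $\varphi(t)=t\log t$. Then
$$\Psi(\pi)=H(P_\pi)+\sum_v\int_0^1\varphi(\xi_v(u))\,du.$$
Lovász [12] showed that $r\mapsto\int_0^1g(\{s:u\le r_s\})\,du$ is concave on the unit cube whenever the set function $g$ is supermodular. Each integral above has this form, with
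$$g(\mathcal S)=\varphi\Big(\sum_s\omega(o,s)L_s(c)+\sum_{s\in\mathcal S}\omega(o,s)\Delta_s(c)\Big).$$
This $g$ is supermodular, because $\varphi$ is convex and the summands are nonnegative. Since $r$ is affine in $\pi$, the integrals are concave in $\pi$, and so is $\Psi$.

Take families $\pi,\pi'$ and $t\in(0,1)$, and put $P_t=(1-t)P_{\pi'}+tP_\pi$. We have the identity
$$H(P_t)=(1-t)\big[H(P_{\pi'})+D(P_{\pi'}\|P_t)\big]+t\big[H(P_\pi)+D(P_\pi\|P_t)\big].$$
Combining it with the concavity of the integrals and with $\Psi(\pi)\ge0$ gives
$$\Psi^*\ge\Psi((1-t)\pi'+t\pi)\ge(1-t)\Psi(\pi')+tD(P_\pi\|P_t).\tag{8}$$
For $\pi'=\hat\pi$, this says $D(P_\pi\|P_t)\le\Psi^*$. Let $t\to0$. Lower semicontinuity of $D$ proves part 1.

For part 2, note that $\operatorname{Ent}$ is positively homogeneous, and subadditive by the log-sum inequality. The function $L_s(c)+\Delta_s(c)\mathbf 1\{u\le r_s(c)\}$ has mean $\pi_s(c)$ and is at most $K_s(c)$. Hence
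$$\Psi(\pi)\le\sum_s\omega(s)\sum_c\pi_s(c)\log\frac{K_s(c)}{\pi_s(c)}\le\sum_s\omega(s)\Phi(p_s,q_s).\qquad∎$$

*The smoothing in Remark 1.* Let $\pi^\circ$ be the product family, and let $\lambda$ be the smallest positive entry of any $p_s$ or $q_s$. Then $\pi^\circ\ge\lambda\pi$ for every $\pi$. Suppose that $0<\theta\le\frac12$ and $\Psi(\pi')\ge\Psi^*-\theta^2\lambda$. With $t=\theta\lambda$, inequality (8) gives $D(P_\pi\|P_t)\le\Psi^*+\theta$. The family $\pi''=(1-\theta)\pi'+\theta\pi^\circ$ satisfies $P_{\pi''}\ge(1-\theta)P_t$. Thus $D(P_\pi\|P_{\pi''})\le\Psi^*+3\theta$ for all $\pi$.

#### A.1.3 The additive lower bound (part 3)

In Lemmas 1 and 2, $p,q$ are nonnegative vectors of total mass $m$, and $Q\in\Pi(p,q)$. We write $\Delta_c=\min\{p(a),q(b)\}$ and $r_c=Q_c/\Delta_c$. Both lemmas are trivial for $m=0$.

**Lemma 1.** *Let $T=(T_c)$ be independent exponential variables of mean 1, and let $J$ be the support of $Q$. There is a measurable map $T\mapsto\sigma(T)\in\Pi(p,q)$, with support in $J$, such that*
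$$\mathbb E\sigma=Q,\qquad\mathbb E\sum_{c\in J}\sigma_c\frac{T_c}{r_c}\le2m.$$

*Proof.* For a matrix $Q'$ with support $J$, let $\Pi_J(Q')$ be the polytope of nonnegative matrices supported in $J$ that have the same row and column sums as $Q'$.

*Step 1.* Fix $\alpha\in\mathbb R^J$. Define costs $\gamma_c=\alpha_c+T_c/r_c$, and let $\operatorname{opt}(Q')=\min\{\gamma\cdot\sigma:\sigma\in\Pi_J(Q')\}$. Following [5], we show that
$$\mathbb E\operatorname{opt}(Q)\le\alpha\cdot Q+2m.\tag{9}$$

For each maximal forest $F\subseteq J$, there is a unique real matrix $\sigma^F$ supported in $F$ with the row and column sums of $Q'$. Each entry $\sigma^F_c$ with $c\in F$ is a nonzero linear function of $Q'$. Take $Q'$ generic, so that none of these entries vanishes. The vertices of $\Pi_J(Q')$ then correspond one-to-one to those $F$ for which $\sigma^F$ is positive on $F$. Almost surely exactly one vertex is optimal.

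Fix such an $F$. Choose row and column potentials whose sum $\ell_c$ equals $\gamma_c$ on $F$. For every $c\in J$, the number $\ell_c$ depends only on the costs on $F$. By complementary slackness, $\sigma^F$ is optimal exactly when $\gamma_c\ge\ell_c$ for all $c\in J\setminus F$. In that case $\operatorname{opt}(Q')=\ell\cdot\sigma^F=\ell\cdot Q'$, so
$$\gamma\cdot Q'-\operatorname{opt}(Q')=\sum_{c\in J\setminus F}(\gamma_c-\ell_c)Q'_c.$$

Condition on this event and on the costs on $F$. The other costs remain independent, and each is conditioned only on $\gamma_c\ge\ell_c$. By memorylessness, $\gamma_c-\ell_c$ has conditional mean $(\alpha_c-\ell_c)^++1/r_c\ge1/r_c$. Since $\mathbb E\,\gamma\cdot Q'=\alpha\cdot Q'+\sum_{c\in J}Q'_c/r_c$, we obtain
$$\mathbb E\operatorname{opt}(Q')\le\alpha\cdot Q'+\max_F\sum_{c\in F}Q'_c/r_c.$$

Let $Q'\to Q$ through generic matrices, keeping $r$ fixed. By compactness, $\operatorname{opt}(Q)\le\liminf\operatorname{opt}(Q')$, and these variables are uniformly bounded below. Fatou's lemma, the identity $Q_c/r_c=\Delta_c$ and (6) give (9).

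*Step 2.* Let $\mathcal K$ be the set of pairs $(\mathbb E\sigma,\ \mathbb E\sum_c\sigma_cT_c/r_c)$, over all measurable maps $\sigma(T)\in\Pi_J(Q)$. These maps form a closed, bounded, convex subset of $L^2$, which is weakly compact. So $\mathcal K$ is compact and convex.

Suppose that $\mathcal K$ misses $\{Q\}\times(-\infty,2m]$. Strict separation gives $(\alpha,\beta)$ with
$$\min_{(x,t)\in\mathcal K}(\alpha\cdot x+\beta t)>\sup_{t\le2m}(\alpha\cdot Q+\beta t).$$
The right side must be finite, so $\beta\ge0$. The constant map $\sigma=Q$ rules out $\beta=0$. Scale to $\beta=1$. The left side is then $\mathbb E\operatorname{opt}(Q)$, contradicting (9). ∎

*Proof of part 3.* Fix a family $\pi$. Apply Lemma 1 to each $\pi_s-L_s\in\Pi(p_s',q_s')$, using the *same* $T$ for all $s$. By (7), the numbers $r_c$ in the lemma are the $r_s(c)$. We obtain a random family $\pi_s(T)=L_s+\sigma_s(T)$ with mean $\pi$.

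Draw $(O,S)\sim\omega$ independently of $T$. Then draw a cell $C$ from $L_S+\sigma_S(T)$, recording which summand it came from. Set $\rho=1$ if it came from the first, and $\rho=r_S(C)>0$ if it came from the second. Put $V=(O,C)$ and $\tau=T_C/\rho$. Lemma 1 gives
$$\mathbb E\tau\le\sum_s\omega(s)\big[(1-m_s)+2m_s\big]\le2.\tag{10}$$

Let $\mathsf U$ be uniform on $[0,1]$ and independent of everything else. Since $\mathbb E\sigma_s(c)=\Delta_s(c)r_s(c)$, the joint density of $(V,\rho\mathsf U)$ at $(v,u)$ is exactly $\xi_v(u)$. For $P_\pi(v)>0$, the conditional density of $\rho\mathsf U$ is therefore $f_v:=\xi_v/P_\pi(v)$, and
$$\Psi(\pi)=\mathbb E\log f_V(\rho\mathsf U).\tag{11}$$

Define probability densities on $(0,\infty)$ by
$$g_v(t):=\int_0^1f_v(u)\frac{4u}{(4u+t)^2}\,du.$$
If $T$ and $V$ were independent, $g_V(T_C)\exp(T_C)$ would have mean 1. The variational inequality $D(\mu\|\nu)\ge\mathbb E_\mu\log h-\log\mathbb E_\nu h$ and (5) thus give
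$$\mathcal R\ge I(T;V)\ge\mathbb E\log g_V(T_C)+\mathbb ET_C\ge\mathbb E\log g_V(T_C).$$

Restrict the integral defining $g_V(T_C)$ to $[0,\rho]$, rescale it to $[0,1]$, and apply Jensen's inequality:
$$\log g_V(T_C)\ge\int_0^1\log f_V(\rho u)\,du+\int_0^1\log\frac{4u}{(4u+\tau)^2}\,du.$$
The first term has mean $\Psi(\pi)$ by (11). The second is convex and decreasing in $\tau$. By (10), its mean is at least
$$\int_0^1\log\frac{u}{(2u+1)^2}\,du=1-3\log3.$$
Taking $\pi=\hat\pi$ proves part 3. ∎

#### A.1.4 The multiplicative lower bound (part 4)

Lemma 1 controls an average over the cells. We now need control of each cell separately. In exchange, we no longer require the mean to be $Q$.

**Lemma 2.** *Suppose that $p(a)+q(b)\le m$ for all $a,b$. Let $\beta_c\sim\mathrm{Bernoulli}(r_c)$ be independent. There is a map $\beta\mapsto\sigma(\beta)\in\Pi(p,q)$ such that, for every cell $c$,*
$$\mathbb E[\sigma_c|\beta_c]-\mathbb E\sigma_c=\tfrac1{27}\Delta_c(\beta_c-r_c).$$

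*Proof.* Scale to $m=1$, and delete rows and columns of mass zero.

*Step 1: one rectangle.* Suppose that $p(A_1)+q(B_1)\le1$. For $c=(a,b)\in A_1\times B_1$, put
$$\theta_c:=\Big(1+\sum_{b'\in B_1\setminus\{b\}}\frac{\Delta_{ab'}\beta_{ab'}}{p(a)}+\sum_{a'\in A_1\setminus\{a\}}\frac{\Delta_{a'b}\beta_{a'b}}{q(b)}\Big)^{-1},\qquad\zeta_c:=\frac{\Delta_c\beta_c\theta_c}{3\,\mathbb E\theta_c}.$$
Each of the two sums has mean at most 1, because $Q$ is a coupling. So $\mathbb E\theta_c\ge\frac13$ by Jensen's inequality, and $\zeta_c\le\Delta_c\beta_c\theta_c$. As $\theta_c$ is independent of $\beta_c$, we have $\mathbb E[\zeta_c|\beta_c]=\Delta_c\beta_c/3$.

Since $\Delta_c\le p(a)$, we have $1/\theta_c\ge\sum_{b'\in B_1}\Delta_{ab'}\beta_{ab'}/p(a)$. Hence the row sums of $\zeta$ are at most $p$. Likewise, its column sums are at most $q$.

Subtract these sums from $p$ and $q$, and let $|\zeta|$ be the total mass of $\zeta$. The remaining vectors have total mass $1-|\zeta|$. Their masses on $A_1$ and on $B_1$ add up to at most $1-2|\zeta|$. By the Fréchet bounds, they have a coupling that vanishes on $A_1\times B_1$. Adding it to $\zeta$ gives a $\sigma\in\Pi(p,q)$ that depends only on the bits inside the rectangle. Thus
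$$\mathbb E[\sigma_c|\beta_c]-\mathbb E\sigma_c=\tfrac13\Delta_c(\beta_c-r_c)\,\mathbf 1\{c\in A_1\times B_1\}\quad\text{for all }c.\tag{12}$$

*Step 2: all entries of $p$ and $q$ are at most $\frac12$.* Partition the rows into three classes, possibly empty, of mass at most $\frac12$ each. To do so, start from singletons and merge the two lightest classes as long as there are at least four. Partition the columns in the same way. Step 1 applies to all nine rectangles. The average of the nine couplings satisfies the claim.

*Step 3: some entry exceeds $\frac12$.* By symmetry, assume $q(b_0)=1-\delta>\frac12$. The hypothesis gives $p(a)\le\delta<\frac12$ for all $a$. Partition the rows into three classes $A_i$ as before. Step 1 applies to each $A_i\times(\mathcal B\setminus\{b_0\})$.

To treat $A_i\times\{b_0\}$, merge all the other columns into one column $*$ of mass $\delta$. Then $\Delta_{a*}=\Delta_{ab_0}=p(a)$ and $r_{a*}=1-r_{ab_0}$. Apply Step 1 to $A_i\times\{*\}$ in the merged problem, with the bits $\beta_{a*}:=1-\beta_{ab_0}$. Afterwards, split the column $*$ in proportion to $q$. Because $\sigma_{ab_0}=p(a)-\sigma_{a*}$, the two sign changes cancel, and (12) holds for $A_i\times\{b_0\}$.

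Average these six couplings and three copies of $Q$. ∎

*Proof of part 4.* We first record an elementary comparison. Let $\psi(t)=(1+t)\log(1+t)-t$. For $x\ge0$ and $y>0$, put
$$d(x\|y):=x\log\frac xy-x+y=y\,\psi\Big(\frac{x-y}y\Big),\qquad h_y(t):=y\,\psi\Big(\frac{|t|}y\Big).$$
The function $h_y$ is even and convex. For $\lambda\ge1$,
$$h_y(\lambda t)\le\lambda^2h_y(t),\qquad h_y(x-y)\le d(x\|y)\le3h_y(x-y).\tag{13}$$
The first inequality follows by integrating $\log(1+\lambda t)\le\lambda\log(1+t)$ over $t\ge0$. The other two are trivial for $x\ge y$. For $x<y$ they follow from
$$t^2/3\le\psi(1)t^2\le\psi(t)\le t^2/2\le\psi(-t)\le t^2\qquad(0\le t\le1).$$

Now fix a family $\pi$. Let $\mathsf U_c$ be independent uniform variables on $[0,1]$, shared by all strata. By (7), Lemma 2 applies to each $\pi_s-L_s$, with the bits $\mathbf 1\{\mathsf U_c\le r_s(c)\}$. Let $P$ be the random joint law given by the resulting family $(L_s+\sigma_s)_s$. For $v=(o,c)$, put
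$$\eta_v:=\mathbb E[P(v)|\mathsf U_c],\qquad\mu_v:=\mathbb EP(v).$$
Each $\sigma_s$ depends on $\mathsf U_c$ only through its own bit at $c$. Summing the identity of Lemma 2 with weights $\omega(o,s)$ therefore gives
$$\xi_v(\mathsf U_c)=P_\pi(v)+27\eta_v-27\mu_v.\tag{14}$$

Let $G$ be any distribution with $R_G:=\sup_{\pi'}D(P_{\pi'}\|G)<\infty$. If $G(v)=0$, then $P_{\pi'}(v)=0$ for all $\pi'$, and we may omit $v$. We have $\sum_vd(P_\pi(v)\|G(v))\le R_G$. By Jensen's inequality, also
$$\sum_vd(\mu_v\|G(v))\le\sum_v\mathbb E\,d(\eta_v\|G(v))\le\mathbb E D(P\|G)\le R_G.$$

Write $y=G(v)$. By (14), $\xi_v-y$ is 55 times a convex combination of $P_\pi(v)-y$, $\eta_v-y$ and $y-\mu_v$. So (13) gives
$$d(\xi_v\|y)\le3\cdot55^2\Big[\tfrac1{55}d(P_\pi(v)\|y)+\tfrac{27}{55}d(\eta_v\|y)+\tfrac{27}{55}d(\mu_v\|y)\Big].$$
Finally, $\mathbb E\,d(\xi_v\|y)=\operatorname{Ent}\xi_v+d(\mathbb E\xi_v\|y)\ge\operatorname{Ent}\xi_v$. Taking expectations and summing over $v$ yields $\Psi(\pi)\le9075\,R_G$. Since $\pi$ and $G$ were arbitrary, part 4 follows. ∎

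#### A.1.5 Observed strata (part 5)

For distributions $p,q$, let $\Gamma(p,q)$ be the supremum of $\sum_c\operatorname{Ent}\sigma_c$ over random $\sigma\in\Pi(p,q)$. Under the hypothesis of part 5, each $v$ receives mass from at most one stratum. So (5) and the homogeneity of $\operatorname{Ent}$ give $\mathcal R\ge\sum_s\omega(s)\Gamma(p_s,q_s)$. By part 2, it suffices to prove $\Phi\le\Gamma+\log2$ and $\Phi\le4\Gamma$ for a single pair $p,q$.

Let $1-\delta$ be the largest entry of $p$ or $q$, and let $K_c=\min\{p(a),q(b)\}$. Write a maximizer in (3) as the mean of a random vertex $\sigma$ of $\Pi(p,q)$. Jensen's inequality and (6) give
$$\Phi-\sum_c\operatorname{Ent}\sigma_c=\mathbb E\sum_c\sigma_c\log\frac{K_c}{\sigma_c}\le\mathbb E\log\sum_{c:\,\sigma_c>0}K_c\le\log(1+\delta).$$
Hence $\Phi\le\Gamma+\log(1+\delta)\le\Gamma+\log2$.

Next, distribute the entries of $p$ over two piles, always adding to the lighter one. The piles end up differing by at most $1-\delta$. So the lighter pile $A_1$ has mass in $[\delta/2,1/2]$. Obtain $B_1$ from $q$ in the same way. By symmetry, assume $q(B_1)\le p(A_1)$.

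By the Fréchet bounds, one coupling gives $A_1\times B_1$ mass $q(B_1)$, and another gives it mass 0. Choose between them with a fair coin $\Theta$, and draw $(A,B)$ from the chosen one. The coin is independent of $B$, and $A$ reveals it whenever $B\in B_1$. Hence
$$\Gamma\ge I(\Theta;A,B)\ge q(B_1)\log2\ge\tfrac\delta2\log2.$$
It follows that $\Phi\le\Gamma+\delta\le(1+2/\log2)\,\Gamma\le4\Gamma$. This completes the proof of Proposition 4. ∎

### A.2 Proof of Proposition 2

Consider the coupling problem of Section 4.2. We show that the laws of $(O,Y,Y_x)$ in the FCMs inducing $M$ are exactly the laws $P_\pi$.

In any such FCM, the intervention leaves $\bar X$ unchanged, so $Y_x=f_Y(x,\bar X,U_Y)$. The variables $(O,X,\bar X)$ are independent of $U_Y$. For $x'\ne x$, let $\pi_{(x',\bar x)}$ be the law of
$$\big(f_Y(x',\bar x,U_Y),\ f_Y(x,\bar x,U_Y)\big).$$
On the event $X=x$ we have $Y_x=Y$, which is what the point-mass strata describe. So $(O,Y,Y_x)$ has law $P_\pi$.

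Conversely, let a family $\pi$ be given. For each $\bar x$, draw the response to $(x,\bar x)$ from $p(\cdot|x,\bar x)$. For each $x'\ne x$, draw the response to $(x',\bar x)$ from its conditional law under $\pi_{(x',\bar x)}$, given the first response. Let $U_Y$ be the table of all responses. Together with any valid equations for the other nodes, this is an FCM that induces $M$ and realizes $P_\pi$.

Thus $\operatorname{Risk}(M)=\mathcal R$, and $P_{\hat\pi}$ is realized by an FCM. Parts 1, 3 and 4 of Proposition 4 give the error bound and the lower bounds. If $PA_Y\subseteq O$, then the evidence determines the stratum, and part 5 applies. Finally, by part 2 and (3),
$$\Psi^*_{\rm loc}\le\sum_s\omega(s)H(p_s)\le H(Y|PA_Y)=H(Y|PA_Y,Z)\le H(E|Z).\qquad∎$$

### A.3 Proof of Proposition 3

We use two published results.

- Petrank [14]: for some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.
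- Raz [15]: suppose a two-prover one-round game has value at most $1-\delta'<1$. Then its $k$-fold parallel repetition has value at most $\lambda^k$, where $\lambda<1$ depends only on $\delta'$ and on the sizes of the answer sets.

Given a graph, let a referee pick a uniformly random edge and a uniformly random endpoint of it. The first prover receives the edge and assigns distinct colors to its ends. The second receives the endpoint and colors it. They win if they agree on that endpoint.

For graphs of the second kind, this game has value at most $1-\delta/2$. Fix $k$ so that the $k$-fold game then has value at most $1/(2\gamma)$. Fix an integer $N$ with $\frac12\log N>\gamma(k\log3+1)$. Both numbers depend only on $\gamma$.

Build a GCM $M$ with the following variables.

- A root $Z$ holds the referee's $k$ choices, and a binary root $X$ equals 0 almost surely.
- The question $Q$ is a function of $(X,Z)$. It is the tuple of edges if $X=0$, and the tuple of endpoints if $X=1$.
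- The answer $A$ has the single parent $Q$ and is uniform over the legal answers to $Q$.
- The label $\Lambda\in\{1,2,3\}^k$ is a function of $(X,Z,A)$. It lists the colors that $A$ gives to the chosen endpoints, and is fixed arbitrarily for illegal answers.
- For each $j\in\{1,2,3\}^k$, a variable $Y^j$ has parents $X,\Lambda$. It is uniform on $\mathbb Z_N$ if $\Lambda=j$, and is a blank symbol otherwise.

There are $n=5+3^k$ variables, and the conditionals have polynomial size. The query is $E=Y=(Y^j)_j$ with $x=1$.

The evidence $E$ is equivalent to the pair $(\Lambda,B)$, where $B$ is its non-blank entry. Likewise, $Y_x$ is equivalent to a pair $(\Lambda',B')$, where $\Lambda'=\Lambda_x$.

*Suppose the graph is 3-colorable.* Let $U_A$ consist of $k$ independent uniform permutations of the three colors. Answer the $i$-th coordinate of any question by applying the $i$-th permutation to a fixed proper coloring. The answers are then uniform over the legal ones, and $\Lambda'=\Lambda$.

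For $\theta\in\mathbb Z_N$, set $Y^j:=U_{Y^j}+\theta X\bmod N$ when $\Lambda=j$, with $U_{Y^j}$ uniform. These $N$ FCMs all induce $M$, and they satisfy $B'-B=\theta$. Their laws of $(E,Y_x)$ therefore have disjoint supports. The argument for (5), with $\theta$ uniform, gives $\operatorname{Risk}(M)\ge\log N$.

*Suppose the graph is of the second kind.* Take any FCM inducing $M$. Given $U_A$, the map $f_A(\cdot,U_A)$ is a pair of deterministic prover strategies, and $Z$ is independent of $U_A$. So $p(\Lambda=\Lambda')\le1/(2\gamma)$.

Given any two distinct values of $\Lambda$ and $\Lambda'$, the entries $B$ and $B'$ are functions of two different background variables. These are independent of each other and of $(\Lambda,\Lambda')$. Hence
$$H(Y_x|E)\ge H(B'|\Lambda,\Lambda',B)\ge\Big(1-\frac1{2\gamma}\Big)\log N.$$
The approximation that is uniform over the $3^kN$ possible values of $Y_x$ has error $\log(3^kN)-H(Y_x|E)$. Thus $\operatorname{Risk}(M)\le k\log3+\frac1{2\gamma}\log N$.

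A number $b$ as in the proposition is at least $\log N$ in the first case. In the second case it is at most $\gamma(k\log3+1)+\frac12\log N<\log N$. So $b$ distinguishes the two kinds of graphs. ∎
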